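# How Many Simulators Does Counterfactual Coverage Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator class has *counterfactual coverage* when the range of its answers contains the true counterfactual value. This is known for the infinite class of all fitted `CaLM` Transformers, but only finitely many can be trained. We ask how many are needed. Consider the two-agent diagram with hidden personas used for driving and chess, with $m$ rounds, and all exponentially many full-trajectory queries that change one action of a given agent and concern an outcome that is not rare. For binary actions, the smallest ensemble covering every such query has worst-case size $\Theta(m/\log m)$. Any fixed error tolerance reduces this to $O(\log m)$, and for tolerances below $1/3$ this is optimal up to a factor $\log\log m$. If the opponent is uniformly unpredictable, an ensemble of size independent of $m$ gives exact coverage. Declaring a single action unconfounded can raise the required size from a constant to $2^{m-3}$. Finally, in every causal diagram, $N$ suitably drawn simulators miss the truth on a random query with probability at most $2/(N+1)$, and this constant is optimal.

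## 1 Introduction

Observational data rarely determine counterfactuals, so a simulator should be judged together with the other simulators that fit the same data. Anonymous (2026) formalize this as counterfactual coverage. They prove that the class of all fitted `CaLM` models spans exactly the sharp bounds of each query. They also note that this gives no guarantee for a finite collection of models.

Existing methods find sharp bounds one query at a time (Zhang et al., 2022; Xia et al., 2023; Zhou & Sun, 2026). Keeping the two extremal models for each query does give a covering ensemble. For trajectories, however, that ensemble is exponentially large.

**Example 1.** An ego vehicle (Ego) and a trailing driver alternately decide whether to brake, for $m$ frames. Each has an unobserved persona. An auditor may take any of the $4^m$ possible drives, reverse one of Ego's decisions, and ask whether the drive would have ended safely. Suppose no response of the trailing driver has conditional probability above $3/4$. Consider the reversals after which both outcomes have observational probability at least $1/4$. We show that 384 fitted simulators span the sharp bounds of all these queries, however large $m$ is. □

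This leads to our question: how large must a fixed ensemble of fitted simulators be to retain coverage? We make three contributions.

1. For the two-agent diagram, we determine the worst-case size for exact coverage, $\Theta(m/\log m)$, and show that the dependence on $m$ disappears for unpredictable opponents (Thm. 5). With a fixed tolerance, the size is logarithmic up to a $\log\log m$ factor (Thm. 6).
2. We show that a smaller model class can need an exponentially larger ensemble, for the same data and queries (Thm. 7).
3. For arbitrary diagrams, we give optimal guarantees on a random query (Thm. 8).

Proofs are in App. A, and App. B discusses related work.

## 2 Structural Causal Models and Finite Ensembles

All endogenous variables have finite domains. Exogenous roots are independent and are shared only within bidirected cliques. Let $\Omega(\mathcal G,P^*)$ be the structural causal models (SCMs) compatible with a diagram $\mathcal G$ and an observational law $P^*$. These SCMs and the fitted `CaLM` models realize the same counterfactual distributions (Anonymous, 2026, Thm. 9), so we call either a *simulator*.

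**Definition 2 (Coverage number).** For a query family $\mathbb Q$ and $\delta\ge0$, the *coverage number* $N_\delta$ is the least $N$ for which there are $\mathcal S_1,\dots,\mathcal S_N\in\Omega(\mathcal G,P^*)$ with

$$\min_i P^{\mathcal S_i}(Q)-\delta\;\le\;P^{\mathcal M^*}(Q)\;\le\;\max_i P^{\mathcal S_i}(Q)+\delta$$

for every $Q\in\mathbb Q$ and every $\mathcal M^*\in\Omega(\mathcal G,P^*)$. □

Each member must itself fit the diagram and the data. The ensemble's interval is therefore never wider than the sharp one.

### 2.1 Two agents with personas

We study the diagram of the driving and chess models in Anonymous (2026, Examples 14–15).

**Definition 3 (Two-agent setting).** Let $\mathbf Z=(E_1,T_1,\dots,E_m,T_m,R)$. Ego's actions $E_k$ and the opponent's responses $T_k$ take $q\ge2$ values, and $R$ is binary. In the diagram $\mathcal G_m$, each variable has all earlier variables as parents. Bidirected edges join all pairs of actions $E_k$ and all pairs of responses $T_k$.

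A law $P^*$ is *regular* if every sequence of actions and responses has positive probability and determines $R$. For $p>0$, the family $\mathbb Q_p$ consists of the queries

$$P(R_{E_k=a}=1\mid \mathbf Z=\mathbf z)\qquad\text{with}\qquad p\le P^*(R=1\mid ha)\le1-p .$$

Here $h$ is the prefix of $\mathbf z$ before round $k$, and $a$ differs from the factual action in that round. □

Let $V_r(x)$ be the largest probability of $R=r$ that Ego can obtain from history $x$ when the opponent follows the conditionals of $P^*$. Fix a strategy $s_r$ that is optimal at every history. Let $\tau$ be the product of the conditional probabilities of the factual responses in rounds $k,\dots,m$. Queries in $\mathbb Q_p$ satisfy $V_0(ha),V_1(ha)\ge p$.

**Proposition 4 (Sharp bounds).** *For a regular law and a query in $\mathbb Q_p$, the maximum of $P(R_{E_k=a}=r\mid\mathbf Z=\mathbf z)$ over $\Omega(\mathcal G_m,P^*)$ is $\min\{1,V_r(ha)/\tau\}$.* □

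Some exclusion of rare outcomes is necessary. Suppose the responses are fair bits and $R=1$ only when all equal one. For $k=1$, every upper bound is $1$, while each simulator's answers average $2^{-m}$. Exact coverage then needs at least $2^m$ simulators.

## 3 Covering Every Query

**Exact coverage.** The *window* $w$ is the least integer such that any $w$ consecutive responses, along any history, have conditional probabilities with product at most $p/2$. If no $w\le m$ qualifies, set $w=m$. Define

$$c(w)=\min\Big\{c\ge2:\ \sum_{f=2}^{c}\lfloor\log_2 f\rfloor\ge w\Big\}=(1+o(1))\frac{w}{\log_2w}.$$

**Theorem 5 (Exact coverage).** *For $\mathcal G_m$, any regular law, and the family $\mathbb Q_p$,*

$$N_0\le 8\,\lceil 2/p\rceil\,\lceil\log_2q\rceil\,c(w).$$

*For every $m\ge2$, some regular law with $q=2$ and $p=1/4$ has $N_0\ge(m-1)/\log_2m$.* □

Thus the worst case for binary actions and fixed $p\le1/4$ is $\Theta(m/\log m)$. If every response has probability at most $1-\eta$, then $w\le\lceil\eta^{-1}\ln(2/p)\rceil$, and the bound does not involve $m$. Example 1 has $w\le8$ and $c(8)=6$.

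The construction treats the opponent's persona as one uniform seed. A simulator is extremal for a query when the seeds that reproduce the factual suffix are nested with the seeds that give the desired counterfactual outcome. Arranging this at one history disturbs earlier queries whose factual paths pass through it. A halving scheme lets one simulator serve about $\log_2m$ rounds of a path, and the lower bound shows that no simulator can serve more on average.

**Approximate coverage.** With a tolerance, small disturbances can be accepted.

**Theorem 6 (Coverage with a tolerance).** *For $\mathcal G_m$, any regular law, the family $\mathbb Q_p$, and $0<\delta\le1$,*

$$N_\delta=O\big((\delta p)^{-3}\log(mq)\big).$$

*For every $m$ and $\delta<1/3$, some regular law with $q=2$ and $p=1/4$ has $3\,(N_\delta)!>m+1$. For these laws, $N_\delta\ge(1-o(1))\ln m/\ln\ln m$.* □

**The role of confounding.** Deleting bidirected edges shrinks the model class and can only narrow the sharp bounds. It can nevertheless make them much harder to span.

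**Theorem 7 (One unconfounded response).** *For every $m\ge2$, there is a regular binary law with the following properties for $\mathbb Q_{1/4}$. On $\mathcal G_m$, we have $N_0\le256$. On any diagram obtained from $\mathcal G_m$ by deleting bidirected edges, including all those at $T_m$, we have $N_{1/3}\ge2^{m-3}$.* □

## 4 Covering Most Queries

Theorem 7 rules out small ensembles that cover every query in every diagram. Covering most queries is always possible. A *workload* $D$ is a distribution on finitely many queries, each either joint or conditioned on factual evidence of positive probability. An ensemble's *error* on a query is the distance from the true value to its interval.

**Theorem 8 (Arbitrary diagrams).** *Fix any diagram, any compatible law, a workload $D$, and $N\ge2$.*

1. *There is a distribution $\pi$ on simulators such that, for every compatible truth, $N$ independent draws from $\pi$ miss the true value of $Q\sim D$ with probability at most $2/(N+1)$.*
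2. *Any $N$ simulators that maximize the mean interval width under $D$ have mean error at most $1/(N+1)$, for every compatible truth.*

*The first constant cannot be improved by any randomized ensemble, and the second cannot be improved by any deterministic ensemble.* □

The theorem also applies to the models within total variation $\epsilon_n$ of the empirical law, provided all evidence in the workload has empirical probability above $\epsilon_n$. If this ball contains $P^*$ with probability $1-\beta$, part 1 gives a finite-sample miss probability of at most $2/(N+1)+\beta$.

## 5 Conclusion

Counterfactual coverage does not require an infinite simulator class. For two agents with personas, a sublinear number of simulators covers exponentially many queries exactly, and a constant number suffices when the opponent is unpredictable. In general diagrams, covering every query can be exponentially expensive, while covering a $1-\alpha$ fraction on average takes about $2/\alpha$ simulators.

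**Limitations.** We count simulators, and do not bound their parameters or training time. Theorem 6 leaves a $\log\log m$ gap, and the dependence on $p$ and $\delta$ is not optimized. The lower bound in Theorem 5 uses exponentially small probabilities.

## Appendix A: Proofs

### A.1 Cells and seeds

In an SCM compatible with $\mathcal G_m$, the exogenous inputs of Ego, of the opponent, and of $R$ are independent. Under a regular law, the mechanism for $R$ is almost surely the observed function of the history.

Let $\mu$ be the law of the opponent's inputs. The *cell* $C(x)$ of a history $x$ is the set of inputs under which the opponent reproduces the responses in $x$. Then $P^*(x)$ is $\mu(C(x))$ times the corresponding probability for Ego. Appending a response leaves Ego's factor unchanged. Hence $\mu(C(x))$ is the product of the conditional probabilities of the responses in $x$.

*Proof of Proposition 4.* Given $\mathbf Z=\mathbf z$, the two agents' inputs remain independent. Fix Ego's inputs $\omega$, consistent with $\mathbf z$. They determine a continuation strategy after $ha$. Let $G^\omega\subseteq C(h)$ be the set on which this strategy yields $R=r$. It is a disjoint union of terminal cells, so $\mu(G^\omega)\le\mu(C(h))V_r(ha)$. Therefore

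$$P(R_{E_k=a}=r\mid\mathbf z)=\frac{\mathbb E_\omega\,\mu(G^\omega\cap C(\mathbf z))}{\mu(C(\mathbf z))}\le\min\{1,V_r(ha)/\tau\}.\tag{1}$$

The construction in App. A.2 attains this bound. □

Both upper bounds use simulators of the following form, with a target outcome $r$.

*Ego.* Its persona is a table with an independent draw from $P^*(\cdot\mid h)$ for every history $h$ at which it moves. Ego follows the table as long as its earlier actions agree with it, and follows $s_r$ otherwise. This reproduces Ego's observed conditionals. After the intervention in any of our queries, Ego follows $s_r$.

*Opponent.* Its persona is a uniform *seed* in $[0,1)$. Call a history $ha$ at which it moves a *node*. At each node, $[0,1)$ is partitioned into sets $A_b$ of lengths $P^*(b\mid ha)$. The opponent plays $b$ if the seed lies in $A_b$. A bijection $A_b\to[0,1)$ that scales length uniformly then updates the seed. A *plain split* takes the $A_b$ to be consecutive intervals and uses increasing bijections.

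Given the history, the seed is always uniform, so the simulator fits $P^*$. Each mechanism recomputes the current seed from the persona and the history, and returns a default if they are inconsistent. All sets below are finite unions of intervals, so the persona can be made finite.

For a query, let $C\subseteq[0,1)$ be the seeds at $h$ that reproduce the factual suffix, so $|C|=\tau$. Let $J$ be the seeds at $h$ that give $R=r$ when Ego plays $a$ and then $s_r$, so $|J|=V_r(ha)$. The simulator's probability for outcome $r$ is

$$|C\cap J|/\tau.\tag{2}$$

This equals the bound in (1) whenever $C$ and $J$ are nested.

### A.2 Exact coverage: upper bound

**Lemma 9 (Marks).** *The edges of the infinite binary tree can be assigned subsets of $2c(w)$ colors with the following property. For every path from the root and every level $k$, some color appears on the sibling of the path's $k$-th edge and on none of the path's edges at levels $k,\dots,k+w-1$.*

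*Proof.* First consider $w$ levels and $c=c(w)$ colors. Along each path we proceed in phases. When $f\ge2$ colors are not yet retired, start a phase with an active set of $2^{\lfloor\log_2f\rfloor}$ of them.

At a vertex, split the active set into halves $H_0,H_1$. Assign $H_{1-i}$ to edge $i$, and continue below that edge with active set $H_i$. When one color remains, retire it and start the next phase. The phases last for $\sum_{f=2}^c\lfloor\log_2f\rfloor\ge w$ levels.

A color that survives a phase appears on every sibling edge of that phase and on none of the path's own edges in it. It is never assigned again below. If level $w$ interrupts a phase, any surviving color works.

For the infinite tree, restart this scheme every $w$ levels, alternating between two disjoint palettes. Any $w$ consecutive levels meet at most two blocks. □

**Lemma 10 (Orders).** *For every $n$, there are $n$ systems, each naming a first response at every node, with the following property. For any run of consecutive responses with probability $\tau\ge1/n$, some system names every response of the run.*

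*Proof.* Carry an ordered list of the $n$ systems down the tree, unchanged by Ego's actions. At a node with response probabilities $p_b$, sort the pairs $(b,l)$, $l\ge1$, by increasing $l/p_b$. The $i$-th system in the list names the response in the $i$-th pair. Below response $b$, move the systems that named $b$ to the front, preserving their order.

For real $x\le n$, the number of pairs with $l/p_b\le x$ is $\sum_b\lfloor xp_b\rfloor\le\lfloor x\rfloor$. So the first $\lfloor xp_b\rfloor$ systems in the list below $b$ all named $b$, and all were among the first $\lfloor x\rfloor$ before. Apply this along the run, starting from $x=n$. The first $\lfloor n\tau\rfloor\ge1$ systems in the final list named every response. □

*Proof of the upper bound in Theorem 5.* Let $n=\lceil2/p\rceil$, and encode Ego's actions by $\lceil\log_2q\rceil$ bits. We build one simulator for each outcome $r$, bit position $i$, color from Lemma 9, and index $j\in\{1,\dots,2n\}$. This is the claimed number.

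At a node, the $i$-th bits of Ego's actions so far specify an edge of the binary tree. Call the node *marked* if this edge carries the chosen color. Writing $V=V_r(ha)$, define a response order and a target set $J$ at each node $ha$:

- For $j\le n$, the response named by system $j$ of Lemma 10 comes first, and $J=[0,V)$.
- For $j>n$, the order is arbitrary, and $J$ is the arc of length $V$ starting at $(j-n-1)/n$, taken modulo one.

Unmarked nodes use the plain split in this order. Marked nodes first rearrange the seed and then use the plain split. The rearrangements are defined from the last round backward. Once the later rounds are fixed, the rearranged seeds that lead to $R=r$ under $s_r$ form a finite union of intervals of total length $V$. Choose a length-preserving rearrangement that sends $J$ onto this set. At a marked node, $J$ is then the set appearing in (2).

Fix a query and an outcome $r$. Choose a bit in which $a$ differs from the factual action. By Lemma 9, some color marks $ha$ and leaves the factual nodes in rounds $k,\dots,\min\{m,k+w-1\}$ unmarked. For this color, the seeds at $h$ that reproduce those rounds form an interval $I\supseteq C$.

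If $\tau>p/2$, these rounds are the entire suffix, by the definition of $w$. Lemma 10 gives $j\le n$ with $C=[0,\tau)$, which is nested with $J=[0,V)$.

If $\tau\le p/2$, then $|I|\le p/2$. Use one fixed response order for all $j>n$, so that $I$ does not depend on $j$. Since $V\ge p$ and the starting points are spaced by $1/n\le p/2$, one of the arcs contains $I$.

In both cases, (2) attains (1). Taking $r=1$ and $r=0$ gives both endpoints. □

### A.3 Exact coverage: lower bound

*The law.* Set

$$d=m-1,\quad \eta=\frac1{4d},\quad A=(1-\eta)^d\ge\frac34,\quad b_t=\eta\,2^{t-d-2},\quad B=\sum_{t=1}^db_t<\frac18,\quad \varepsilon=\frac{b_1}{3m}.$$

Ego's actions are independent fair bits. Independently, each of $T_1,\dots,T_d$ equals $1$ (a *slip*) with probability $\eta$. Let $R=T_m$. Given the history, $T_m=1$ has probability $(1-\varepsilon)^{E_1+\dots+E_m}\,v$, where

$$v=\frac{b_t}{\eta(1-\eta)^{t-1}}\ \text{ if the first slip is in round }t,\qquad v=\frac{A-B}{2A}\ \text{ if there is no slip.}$$

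All these values of $v$ lie in $(0,1/2]$, and the factor in front lies in $[1-b_1/3,1]$. The law is regular. Always playing $0$ is Ego's unique optimal continuation for $R=1$.

*The queries.* For $x\in\{0,1\}^d$, take the factual trajectory with actions $(x,0)$ and all responses $0$. Let $C_x$ be its cell. Query $(x,k)$ flips the action in round $k\le d$. It lies in $\mathbb Q_{1/4}$, because

$$\tfrac14<(1-b_1/3)(A-B)/2\le P^*(R=1\mid ha)\le\tfrac12.$$

Let $G_{x,k}\subseteq C(h)$ be the set giving $R=1$ when Ego plays $0$ after the flip. It depends only on $x_1,\dots,x_k$. With $\varepsilon$ replaced by zero, we would have

$$\mu(C_x)=\frac{A+B}2,\qquad \mu(G_{x,k})=\frac{A-B}{2}+\sum_{t\ge k}b_t=\frac{A+B}2-(b_k-b_1).$$

Restoring $\varepsilon$ increases the first and decreases the second, each by at most $b_1/3$. Hence

$$0\le\mu(C_x)-\mu(G_{x,k})<b_k.\tag{3}$$

Fix a simulator, and let $S_k$ be the set of $x$ for which it attains the upper bound on query $(x,k)$. By (3), that bound is $\mu(G_{x,k})/\mu(C_x)$. Equality in (1) forces Ego's continuation to be the unique optimal one. It then forces

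$$G_{x,k}\subseteq C_x\quad\text{up to a null set, for all }x\in S_k.\tag{4}$$

*A forbidden branching.* Let $k<l$ and $x\in S_k\cap S_l$. We claim that no $x'\in S_k$ first differs from $x$ at position $l$.

Suppose one does. Then $G_{x,k}=G_{x',k}$ lies in $C_x\cap C_{x'}$ by (4), so $\mu(C_x\setminus C_{x'})<b_k$ by (3). Now consider the part of $G_{x,l}$ on which the opponent slips in round $l$, immediately after the actions $x'_1,\dots,x'_l$. It is disjoint from $C_{x'}$, and it lies in $C_x$ by (4). Its measure is at least $(1-b_1/3)b_l>b_l/2\ge b_k$. This is a contradiction.

*Counting.* Let $n_k(x)=|\{l>k:x\in S_l\}|$ and $n(x)=|\{k:x\in S_k\}|$. If $S_k$ is nonempty, walk down its prefix tree, choosing uniformly among the available children. By the claim, the path to $x\in S_k$ has at least $n_k(x)$ forced steps. It is therefore followed with probability at least $2^{n_k(x)-d}$. Thus $\sum_{x\in S_k}2^{n_k(x)-d}\le1$. Summing over $k$ gives

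$$2^{-d}\sum_x\big(2^{n(x)}-1\big)\le d.$$

By Jensen's inequality, the average of $n(x)$ is at most $\log_2(d+1)$. A covering ensemble must attain all $d$ upper bounds for every $x$. It therefore has at least $d/\log_2(d+1)$ members. □

### A.4 Coverage with a tolerance

*Proof of the upper bound in Theorem 6.* Let $\varepsilon=\delta p/4$ and fix an outcome $r$.

*Labels.* A node $ha$ in round $k$ receives the label $(k,a)$ if $k=1$ or $a\ne s_r(h)$. Otherwise it inherits the label of the preceding node.

For any query, the label of $ha$ differs from the labels of all factual nodes in rounds $k,\dots,m$. Indeed, if $ha$ has label $(k,a)$, no factual node has it, since the factual action is not $a$. If $ha$ inherits a label from an earlier round, the factual action differs from $s_r(h)$. Those factual nodes then have labels from round $k$ or later.

*Colors.* Give each of the $mq$ labels a word of length $s=\lceil12\ln(mq)/\varepsilon\rceil$ over $\lceil2/\varepsilon\rceil$ symbols, so that any two words agree in at most $\varepsilon s$ positions. Such words exist: by a Chernoff bound, a random pair fails with probability at most $e^{-\varepsilon s/6}\le(mq)^{-2}$. A color is a position together with a symbol. It marks the nodes whose word has that symbol in that position.

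*Simulators.* We build one for each $r$, each color, and each $\theta\in\{0,1/n,\dots,1\}$, where $n=\lceil1/\varepsilon\rceil$. Their number is $O(\varepsilon^{-3}\log(mq))$.

At a history with $V_r=v$, divide $[0,1)$ into three consecutive zones of lengths

$$\theta(1-v),\qquad v,\qquad(1-\theta)(1-v).$$

Unmarked nodes use a plain split in a fixed order. At a marked node $ha$, response $b$ receives one subinterval from each zone. Its length is $P^*(b\mid ha)$ times the length of the corresponding zone at $hab$. These lengths add up correctly because $V_r(ha)=\sum_bP^*(b\mid ha)V_r(hab)$. All seed updates are increasing, so marked nodes send each zone into the corresponding zone.

Following $s_r$ preserves labels. By backward induction, the set $J$ at a marked node is exactly its middle zone.

*Analysis.* Fix a query. For $t\ge k$, let $\tau_t$ be the probability of the factual responses in rounds $k,\dots,t$, with $\tau_{k-1}=1$. The losses $\tau_{t-1}-\tau_t$ sum to at most one. Exactly $s$ colors mark $ha$, and each factual node in these rounds is marked by at most $\varepsilon s$ of them. Choose one for which the total loss at marked factual nodes is at most $\varepsilon$.

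We claim that one interval $I$ of length at most $\tau+\varepsilon$ contains $C$ for every $\theta$. Work backward from the interval $[0,1)$ at the end of the trajectory. Suppose the factual response at a node has probability $\rho$, and the interval after that node is $[x,y)$.

- At an unmarked node, its preimage is an interval of length $\rho(y-x)$ that does not depend on $\theta$.
- At a marked node, the update is increasing and omits seeds of total length $1-\rho$. So the preimage lies in $[\rho x,\ \rho y+1-\rho)$ for every $\theta$.

The extra length $1-\rho$ from a marked round $t$ is subsequently multiplied by $\tau_{t-1}$, which gives the loss in that round. This proves the claim.

Write $V=V_r(ha)\ge p$. As $\theta$ varies, the left end of $J$ runs through a grid in $[0,1-V]$ that contains both ends and has spacing at most $\varepsilon$. If $|I|\le V-\varepsilon$, one of these intervals contains $I$, and (2) equals $1$.

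Otherwise $\tau\ge V-2\varepsilon\ge p/2$. Take an interval of length $V$ nested with $I$. For every $\theta$, it meets $C$ in length at least $\min\{V,\tau\}-\varepsilon$. Moving it to the grid loses at most another $\varepsilon$. So (2) is within $2\varepsilon/\tau\le\delta$ of the bound in (1). □

*Proof of the lower bound in Theorem 6.* Let $\varepsilon>0$ be small. Ego plays fair bits until its first $0$, and afterwards plays $0$ with probability $1-\varepsilon$. Each response before round $m$ is $0$ with probability $1-\varepsilon$. Let $R=T_m$. This is a fair bit if Ego's sequence is $x^j=1^j0^{m-j}$ for some $0\le j\le m$. Otherwise it equals $1$ with probability $\varepsilon$.

For $i<j$, take the factual trajectory with actions $x^j$ and all responses $0$, and intervene with $E_{i+1}=0$. For small $\varepsilon$, this query lies in $\mathbb Q_{1/4}$. By Proposition 4, its upper bound is $1-O(m\varepsilon)$.

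In a given simulator, let $Y_j$ be the final response to the actions $x^j$ and all-zero earlier responses. Each $Y_j$ is a fair bit up to $O(m\varepsilon)$. The factual cell equals $\{Y_j=0\}$ up to measure $O(m\varepsilon)$. For every continuation of Ego, the success set lies in $\{Y_i=1\}$ up to measure $O(m\varepsilon)$. So a simulator within $\delta$ of the upper bound has

$$P(Y_i\ne Y_j)\ge1-\delta-O(m\varepsilon)>2/3.$$

Among three bits, at most two pairs disagree. Hence one simulator cannot serve all three pairs of a triple.

Color each pair in $\{0,\dots,m\}$ by a simulator that serves it. This coloring has no monochromatic triangle. Every $N$-coloring of the pairs of $3\cdot N!$ points has one (Greenwood & Gleason, 1955), so $m+1<3\cdot N!$. □

### A.5 One unconfounded response

*Proof of Theorem 7.* Let all actions and $T_1,\dots,T_{m-1}$ be independent fair bits, and let $R=T_m$. Call a history *special* if $E_1=1$ and $T_1=\dots=T_{m-1}=1$. The probability of $T_m=1$ is $0.1$ if $E_1=0$, is $0.9$ at special histories, and is $0.5$ otherwise.

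For $p=1/4$, we have $w\le4$ and $c(4)=4$. Theorem 5 gives $N_0\le256$ on $\mathcal G_m$.

Now suppose $T_m$ has no bidirected edge. Let $y$ be a history up to $E_m$ with $E_1=0$, and let $y_t$ denote its responses. Query $Q_y$ conditions on $y$ and $T_m=R=0$, and intervenes with $E_1=1$. It belongs to $\mathbb Q_{1/4}$.

Some unconfounded SCM answers $Q_y$ with $1$. For $t<m$, set $T_t=U_t\oplus E_1(1\oplus y_t)$ with fair bits $U_t$. With $U_m$ uniform on $[0,1]$, set $T_m=\mathbf 1\{U_m\le0.1\}$ if $E_1=0$, set $T_m=\mathbf 1\{U_m>0.1\}$ at special histories, and set $T_m=\mathbf 1\{U_m>0.5\}$ otherwise.

For an arbitrary simulator, let $\sigma(y)$ be the probability, given $y$, that the counterfactual history is special. Every strategy of Ego reaches a special history with probability $2^{1-m}$, so $\sigma$ has average $2^{1-m}$.

Conditioning further on $T_m=0$ affects only the private noise of $T_m$, and multiplies its density by at most $10/9$. The simulator's answer is therefore at most $\sigma(y)+\frac59(1-\sigma(y))$. An answer of at least $2/3$ requires $\sigma(y)\ge1/4$. By Markov's inequality, this holds for at most a $2^{3-m}$ fraction of the histories. Every $y$ needs such an answer, so $N_{1/3}\ge2^{m-3}$. □

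### A.6 Arbitrary diagrams

*Proof of Theorem 8.* Let $F$ be the set of answer vectors of compatible SCMs. Every SCM has a counterfactually equivalent canonical model with bounded exogenous domains (Zhang et al., 2022, Thm. 2.4). The canonical models fitting $P^*$ form a compact set on which the answers are continuous. So $F$ is compact. The same holds for the total variation ball in Sec. 4, and compactness is all that the two upper bounds use.

*Part 1.* Let $F_0\subseteq F$ be finite and nonempty. Consider a game in which $N+1$ players each choose a vector in $F_0$. A player receives the $D$-mass of the queries on which its answer lies outside the range of the other answers. The payoffs sum to at most two.

A finite symmetric game has a symmetric mixed equilibrium $\pi$ (Nash, 1951). Each equilibrium payoff is at most $2/(N+1)$, and no deviation earns more. Thus $\pi$ gives the guarantee for every truth in $F_0$.

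For a fixed truth, the missed mass is a lower semicontinuous function of the ensemble. The distributions on $F$ that give the guarantee for this truth therefore form a weakly closed set. These sets have the finite intersection property, so by compactness they share a member.

*Part 2.* Add the truth to the ensemble. On one query, sort the answers as $u_1\le\dots\le u_{N+1}$. The reductions in width from deleting each answer separately sum to

$$(u_2-u_1)+(u_{N+1}-u_N)\le1.$$

So the smallest of the $N+1$ mean reductions is at most $1/(N+1)$. By maximality of the ensemble, deleting the truth gives the smallest mean reduction. That reduction is exactly the mean error.

*A family of examples.* Take functions $f_1,\dots,f_M$ from a finite set to $[0,1]$, with $M\ge2$, and an integer $\ell\ge1$. Use an unconfounded diagram with roots $W$ and $X$, children $Y_1,\dots,Y_\ell$ of $X$, and a child $R$ of all of them.

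Observationally, $W$, the bit $X$, and the $Y_i\in[M]$ are independent and uniform. If $X=1$ and all $Y_i=a$, then $R$ is Bernoulli with mean $f_a(W)$. Otherwise $R=0$. The workload draws $W$ uniformly, conditions on it together with $X=0$, all $Y_i=1$, and $R=0$, and asks for $R_{X=1}=1$.

The exogenous inputs remain independent under this evidence, and the input of $R$ keeps its prior law. The answer vectors are therefore

$$\sum_a\Big(\prod_{i=1}^{\ell}\theta_i(a)\Big)f_a,\qquad \theta_i(a)=P\big((Y_i)_{X=1}=a\mid (Y_i)_{X=0}=1\big).$$

All probability vectors $\theta_i$ occur. To see this, give the coupling first row $\theta_i(a)/M$ and all other rows $(1-\theta_i(a))/(M(M-1))$.

*Optimality of part 1.* Take $\ell=1$, let $W$ range over $\{1/g,2/g,\dots,1\}^M$, and let $f_a(W)=W_a$. Fix an ensemble $\theta^1,\dots,\theta^N$. Its mean width is convex in each $\theta^i$, so it is largest at point masses. It is thus at most $\frac{N-1}{N+1}+\frac1g$.

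Let $\varepsilon_a=\max_i\theta^i(a)$, so that $\sum_a\varepsilon_a\le N$. Remove the term in $W_a$ from every answer, and extend the resulting interval upward by $\varepsilon_a$. The new interval contains the original one, is independent of $W_a$, and is longer by at most $2\varepsilon_a$. Averaged over $a$, the truth $f_a$ is therefore covered with probability at most

$$\frac{N-1}{N+1}+\frac2g+\frac{2N}M.$$

This bound survives averaging over a randomized ensemble, and then holds for some $a$. Let $g,M\to\infty$.

*Optimality of part 2.* Take $M=N+1$, let $W$ range over $[M]$, and let $f_a=\mathbf 1\{W=a\}$. Any two coefficients $\prod_i\theta_i(a)$ have product at most $4^{-\ell}$. So each simulator exceeds $2^{-\ell}$ on at most one query. On some query $a$, all $N$ answers are at most $2^{-\ell}$. The truth $f_a$ then has mean error at least $(1-2^{-\ell})/(N+1)$. Let $\ell\to\infty$. □

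## Appendix B: Related Work

**Counterfactual bounds.** Canonical and neural causal models yield sharp bounds by a separate optimization for each query (Zhang et al., 2022; Xia et al., 2023). Zhou & Sun (2026) give sharp bounds for one complete factual record in an unconfounded model, and Lally et al. (2026) bound counterfactuals along an observed path of a Markov decision process. Bellot & Dhir (2026) recover bounds asymptotically from the full support of a posterior. Proposition 4 is a sequential form of the bounds of Tian & Pearl (2000). Theorems 5–7 concern a different quantity: how few models attain the bounds of all records at once. We know of no earlier bound on it beyond two models per query.

**Committee selection.** Theorem 8 treats queries as voters and simulators as candidates. Its first guarantee is a two-sided adaptation of the stable lotteries of Cheng et al. (2020). It recovers the tolerance constant of Wilks (1941) without assuming that the truth is exchangeable with the ensemble. Deterministic analogues in voting are studied by Charikar et al. (2025) and Song et al. (2025). Our contribution there is the coverage guarantee and its optimality within causal models.

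**Techniques.** Viewing a persona as a mixed strategy follows Kuhn (1953). The plain split is arithmetic sampling (Vilnis et al., 2023). Lemma 10 iterates Jefferson's apportionment method (Balinski & Young, 1982), the counting step in App. A.3 is Kraft's inequality, and the colors in App. A.4 follow the superimposed codes of Kautz & Singleton (1964).
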